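# Graph Connectivity with Noisy Queries from Few Starting Points

Claude

*Autonomous unpublished manuscript*

## Abstract

When links of a network have failed and tests are unreliable, one wants to recover a working spanning tree with few tests. Fotakis, Gergatsouli, Pipis, Stouras and Tzamos showed that $O(n)$ tests suffice on a simple $n$-vertex planar graph if the only errors are false negatives. Their algorithm tests links anywhere in the network, whereas an operator can often test only the links it can already get to.

We show that the linear bound cannot be kept under this restriction. Suppose that the algorithm adaptively picks $\sigma$ starting vertices, and may query an edge only after it has found a path to that edge from one of them. Let the error probability be constant and let $L=\log(n/\sigma)$ be sufficiently large. We prove that $\Omega(n\sqrt{L/\log L})$ queries are necessary on the square grid and on a planar graph of treewidth at most 4, even if the working edges form a tree. On the latter graph $O(n\sqrt{L\log L})$ queries suffice, and $O(nL)$ suffice on every simple planar graph. Hence linear query complexity on planar graphs is possible exactly when the number of starting points is $\Omega(n)$.

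## 1 Introduction

A crew that inspects roads after a flood must drive to each road over roads that are passable. A control center that probes a communication link must deliver the probe over links that work. In both cases an inspection can miss a working link, and until the mistake is corrected, everything behind that link is out of reach. Does this make it harder to find a working spanning tree?

Fotakis et al. [FGP+23] study the problem without the restriction on access. An unknown connected subgraph of a known *moldgraph*, with $n$ vertices and $m$ edges, is *realized*, and a noisy oracle reports whether a given edge is realized. When the only errors are false negatives, plain repetition finds a realized spanning tree with $O(m\log n)$ queries. They improve this to $O(m)$ on planar graphs and on graphs of bounded treewidth. Their algorithm repeatedly picks a vertex of minimum degree in a contracted graph and searches around it, wherever that vertex happens to be.

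**This paper asks whether the linear bound can also be achieved by growing the tree from a few starting points, which we call bases.** Plain repetition can be carried out from a single base. Without noise, breadth-first search from a single base needs at most $m$ queries. So on planar graphs, neither noise nor restricted access costs more than a constant factor by itself. We show that together they do.

### 1.1 Our Contribution

All results concern false negatives with constant error probability. We write $\sigma$ for the number of bases and $L=\log(n/\sigma)$, and assume in this summary that $L$ exceeds a suitable constant.

Our main result is a lower bound of $\Omega(n\sqrt{L/\log L})$ queries (Theorem 4.1). It holds on the square grid and on a planar graph of treewidth at most 4. The algorithm may know the moldgraph, choose its bases adaptively, guess edges, and fail with probability $1/2$. In particular, for fixed $\varepsilon>0$, even $n^{1-\varepsilon}$ bases leave a cost of
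$$\Omega\left(n\sqrt{\log n/\log\log n}\right).$$

Two upper bounds complement this. On every simple planar graph, $O(nL)$ queries suffice (Theorem 5.1). Thus the $O(n)$ bound of [FGP+23] is attainable if and only if $\sigma=\Omega(n)$. On our graph of treewidth at most 4, $O(n\sqrt{L\log L})$ queries suffice (Theorem 5.4), so $1/2$ is the true exponent of $L$ for that graph. We do not determine the worst-case exponent over all planar graphs, which lies between $1/2$ and $1$.

The lower bound rests on a random spanning tree with a marked edge $f$. Given the whole tree, there are many candidates for $f$, and some of them will give a long run of false negatives. Given only the part of the tree that can be reached without $f$, the marked edge is spread over a constant fraction of the moldgraph. The difficulty is to obtain both properties in a planar graph that the algorithm knows, where the unexplored region behind $f$ tends to give away its position.

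### 1.2 Related Work

Computation with independently noisy queries was studied systematically by Feige, Raghavan, Peleg and Upfal [FRPU94]. Gu, Li and Xu [GLX25] proved that, with two-sided errors, deciding connectivity of a subgraph of $K_n$ takes $\Omega(n^2\log n)$ queries. Their instance hides one edge of a random spanning tree. In [GLX26] they give a general bound of the form $d_2\log(1+d_1)$, where $d_1,d_2$ are degree statistics of the sensitive edges of a Boolean function. Our Lemma 3.1 has the same shape, and it borrows from this line of work the idea of counting the inputs that are queried many times. Those results allow arbitrary queries, in which case our problem has linear complexity on planar graphs. Our argument instead compares trees that may differ in many edges but look the same from the base.

The restriction to a single base is the *local routing* model of Angel, Benjamini, Ofek and Wieder [ABOW04], who show that it can make path finding much harder. Hunter and Pippenger [HP10] compare local and global search in channel graphs. Both papers have random failures and exact answers, so $m$ queries always suffice. We are not aware of an earlier superlinear lower bound for local search with false negatives on planar graphs.

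Generating a random tree together with a distinguished line of descent, as we do in Section 4.2, is modeled on the size-biased trees of Lyons, Pemantle and Peres [LPP95].

## 2 Preliminaries

We use the False Negative model of [FGP+23]. The algorithm is given a connected moldgraph $G$, and an adversary fixes a connected spanning subgraph, whose edges are called realized. A query to a non-realized edge returns "No". A query to a realized edge returns "No" with probability $p$ and "Yes" otherwise, independently of all other queries. The algorithm succeeds if it outputs a spanning tree of realized edges. Throughout, $p\in(0,1/2)$ is a known constant on which the asymptotic notation may depend. Logarithms are binary unless a base is shown.

**Bases.** An edge is *confirmed* once it has returned "Yes". At any time, the algorithm may open a *base* at any vertex. A vertex is *reached* if it is a base or is joined to a base by confirmed edges. Only edges with a reached endpoint may be queried. The output may contain edges that are not confirmed. With $n$ bases, this is the model of [FGP+23].

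**Delays.** We may assume that confirmed edges are never queried again, since the algorithm can simulate those answers. The oracle is then described by independent *delays* $X_e$ with $\Pr[X_e\ge r]=p^r$ for $r=0,1,\dots$. A realized edge $e$ answers "No" to its first $X_e$ queries and "Yes" to the next.

### 2.1 Graph notation

Graphs may have parallel edges unless they are called simple. A graph $H$ is a *minor* of $G$ if it can be obtained from a subgraph of $G$ by contracting edges. The next lemma lets us prove the lower bound on a convenient multigraph. Its proof is in Appendix A.

**Lemma 2.1.** *Let $H$ be a connected minor of a connected graph $G$. Suppose that an algorithm for $G$, on every realized spanning tree, opens at most $\sigma$ bases in expectation, makes at most $Q$ queries in expectation, and succeeds with probability at least $1/2$. Then such an algorithm exists for $H$.*

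## 3 Hiding a Slow Edge

We first reduce the lower bound for one base to two properties of a random spanning tree. Neither property refers to noise or to an algorithm.

**Lemma 3.1.** *Let $G$ have $n$ vertices and let $s$ be one of them. Let $(\omega,f)$ be a random pair in which $\omega$ determines a spanning tree $T$ and $f$ is an edge of $T$. Let $U$ be the edge set of the component of $s$ in $T-f$, and put $\alpha_e=\Pr[f=e\mid\omega]$. Suppose that:*

1. *for some probability distribution $\nu$ on edge sets, $\Pr[U=u,\ f=e]\le \nu(u)/M$ for all $u$ and $e$;*
2. *$\Pr[\alpha_f>1/D]\le\eta$.*

*Let $T$ be the realized graph and let $q\ge1$ be an integer. An algorithm whose only base is $s$, and which never makes more than $Q$ queries, succeeds with probability at most*
$$\frac{Q/q+n}{M}+\eta+\frac1{\sqrt{Dp^q}}.$$

*Proof.* Draw delays $X_e$ for all edges of $G$, independently of $(\omega,f)$. In the *planted experiment*, replace $X_f$ by $X_f+q$.

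**Planting is hard to notice.** The law of $X_e+q$ has density $p^{-q}\mathbf 1[X_e\ge q]$ with respect to the law of $X_e$. So the planted joint law of $\omega$ and the delays has density
$$\Lambda=\sum_e \alpha_e\,p^{-q}\,\mathbf 1[X_e\ge q]$$
with respect to the true one. Success is determined by $\omega$, the delays and the algorithm's coins. Hence the true success probability exceeds the planted one by at most $\mathbb E[(1-\Lambda)_+]$.

Let $\Lambda_0$ be the part of the sum over edges with $\alpha_e\le 1/D$, and let $\lambda$ be the sum of these $\alpha_e$. Given $\omega$, the variable $\Lambda_0$ has mean $\lambda$ and variance at most $1/(Dp^q)$. Also $\mathbb E[1-\lambda]\le\eta$ by property 2. Therefore
$$\mathbb E[(1-\Lambda)_+]\le \mathbb E[1-\lambda]+\mathbb E|\lambda-\Lambda_0|\le\eta+\frac1{\sqrt{Dp^q}}.$$

**The planted edge is hard to find.** Consider a *reference run*, with the same coins and the original delays, in which only the edges of $U$ are realized. Let $A$ consist of the edges queried more than $q$ times in this run, together with the edges of the tree it outputs, if any. Then $|A|\le Q/q+n$.

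Suppose that $f\notin A$. We claim that the planted run coincides with the reference run. As long as they coincide, all confirmed edges lie in $U$, so all reached vertices lie in the component of $s$ in $T-f$. The only edge of $T\setminus U$ that touches this component is $f$. The reference run queries $f$ at most $q$ times, and these queries return "No" in both runs. This proves the claim. The planted run thus does not output $f$, and it fails.

The set $A$ is a function of $U$, the original delays and the coins. The delays and coins are independent of $(U,f)$. Fixing them and writing $A=A(U)$, property 1 gives
$$\Pr[f\in A]=\sum_u\sum_{e\in A(u)}\Pr[U=u,\ f=e]\le\frac{Q/q+n}{M}.\qquad\square$$

## 4 Few Bases: Lower Bound

This section proves the main result.

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $p$, with the following property. Let $\sigma\ge1$ and $n\ge C\sigma$ be integers, and put $L=\log(n/\sigma)$. Let the moldgraph be either*

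*(a) the simple planar $n$-vertex graph $P_{n,\sigma}$ of treewidth at most 4 defined in Section 4.3, or*

*(b) the $\lfloor\sqrt n\rfloor\times\lfloor\sqrt n\rfloor$ grid.*

*Suppose that, on every realized spanning tree, an algorithm opens at most $\sigma$ bases in expectation and succeeds with probability at least $1/2$. Then on some realized spanning tree it makes at least $c\,n\sqrt{L/\log L}$ queries in expectation.*

We construct a multigraph $G_g$, verify the two properties of Lemma 3.1 for it, and then pass from one base to many.

### 4.1 The moldgraph

Fix an integer $g\ge6$ and set
$$b=g^2,\qquad J=g^2,\qquad K=(b+g)^J.$$
We define *blocks* $B_0,\dots,B_J$, each with two terminals, a source $s$ and a sink $t$. The block $B_0$ is a *bundle* of $K$ parallel edges between $s$ and $t$. For $j\ge1$, the block $B_j$ has vertices $s,t,x,o_1,\dots,o_b$, joined by:

- the *ring*, which is the cycle $t,o_1,\dots,o_b,t$;
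- the $b$ *spokes*, which are the edges $xo_1,\dots,xo_b$;
- $b$ *arms*, where arm $i$ is a copy of $B_{j-1}$ with source $s$ and sink $o_i$;
- $g$ *gates*, each a copy of $B_{j-1}$ with source $x$ and sink $t$.

The arms and gates are the *children* of $B_j$. They are disjoint apart from their terminals. Let $G_g=B_J$.

**Lemma 4.2.** *The graph $G_g$ is planar and has treewidth at most 4. It has $K$ bundles, and hence $K^2$ bundle edges. It has at most $2K$ other edges and at most $K+1$ vertices.*

*Proof.* Replace each child of $B_j$ by a single edge and add the edge $st$. The result is the ring together with two vertices $s$ and $x$ joined to all of it, with $xt$ repeated $g$ times. This graph is planar: draw $x$ inside the ring and $s$ outside. By induction, each child can be drawn with both terminals on its outer face, so it can be substituted for its edge. Thus $B_j+st$ is planar.

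The bags $\{s,t,x,o_i,o_{i+1}\}$, for $1\le i<b$, form a path decomposition of the graph just described. Both terminals of each child lie in a common bag, where we attach the child's decomposition. The width is at most 4.

There are $(b+g)^J=K$ bundles and $(K-1)/(b+g-1)$ blocks of positive level. Each of the latter contributes $b+1$ new vertices and $2b+1$ ring edges and spokes. The counts follow. $\square$

### 4.2 The realized tree

A *split* of a block is a spanning forest with two components, one containing $s$ and the other containing $t$. Its *view* is the edge set of the component of $s$.

We define two random objects in $B_j$ by a joint recursion. The first is a split $F_j$. The second is a spanning tree $T_j$ with a marked bundle edge $f_j$ on its $s$–$t$ path, so that $T_j-f_j$ is also a split. The goal is that $T_j-f_j$ should look like $F_j$ from the source, wherever $f_j$ is.

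For $j=0$, let $F_0$ have no edges, let $f_0$ be a uniformly random edge of the bundle, and let $T_0=\{f_0\}$.

For $j\ge1$, both objects begin with a uniformly random $i\in\{1,\dots,b\}$. They include the spoke $xo_i$ and all ring edges not incident to $o_i$. These edges form a forest on $s,t,x,o_1,\dots,o_b$ with three components,
$$\{s\},\qquad \{x,o_i\},\qquad \{t\}\cup\{o_l:l\ne i\}.\tag{1}$$
Next, some children are chosen to *conduct*, according to the table below, where $d=b-1+2g$. A conducting child receives an independent copy of $(T_{j-1},f_{j-1})$. Every other child receives an independent copy of $F_{j-1}$.

| Object | Case | Probability | Conducting children | Marked edge |
|---|---|---|---|---|
| $F_j$ | closed | $g/(b+g)$ | a uniform gate | none |
| $F_j$ | open | $b/(b+g)$ | arm $i$ | none |
| $(T_j,f_j)$ | direct | $(b-1)/d$ | arm $i$ and a uniform arm $l\neq i$ | that of arm $l$ |
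| $(T_j,f_j)$ | series | $2g/d$ | arm $i$ and a uniform gate | that of arm $i$ or of the gate, by a fair coin |

Arm $i$ joins the first two components in (1), a gate joins the last two, and any other arm joins the first and the last. So $F_j$ is a split and $T_j$ is a spanning tree. The $s$–$t$ path of $T_j$ crosses arm $l$ in the direct case. In the series case it crosses both arm $i$ and the conducting gate. In either case it contains $f_j$.

Write $(T,f)=(T_J,f_J)$, and let $\nu_j$ be the law of the view of $F_j$. The next two lemmas show that each level loses a $\Theta(1/g^2)$ fraction of the hiding places for $f$, and adds $\Theta(1/g)$ coin tosses on average to the choice of $f$. This is why we use $g^2$ levels.

**Lemma 4.3.** *Let $U$ be the view of $T-f$. For every edge set $u$ and every edge $e$,*
$$\Pr[U=u,\ f=e]\le 8\,\nu_J(u)/K^2.$$

*Proof.* Put $\mu=bd/(b+g)$ and let $U_j$ be the view of $T_j-f_j$. We prove by induction that
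$$\Pr[U_j=u,\ f_j=e]\le\frac{\nu_j(u)}{K\mu^j}.\tag{2}$$
For $j=0$ both views are empty and $f_0$ is uniform, so (2) holds.

Let $j\ge1$. We may assume that $e$ lies in a child, which we call $Z$. Deleting the marked edge turns the tree in its child into a split. So in both $F_j$ and $T_j-f_j$, exactly one child holds a spanning tree, and the view has one of two forms:

- If that child is a gate, the view is the union of the views in the $b$ arms.
- If it is arm $i$, the view consists of the tree in arm $i$, the spoke $xo_i$, and the views in all other children.

The set $u$ determines the form, the index $i$ in the second form, and the part contributed by each child. We compare the probabilities of the top-level choices that are compatible with $u$ and $e$.

*First form.* The split $F_j$ must be closed, which has probability $g/(b+g)$. For $(T_j,f_j)$, the child $Z$ must be an arm, $i$ must be its index, the case must be series, and the coin must select the arm. This has probability
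$$\frac1b\cdot\frac{2g}{d}\cdot\frac12=\frac1\mu\cdot\frac g{b+g}.$$

*Second form, with index $i$.* The split $F_j$ must be open with this index, which has probability $1/(b+g)$. For $(T_j,f_j)$, the child $Z$ must differ from arm $i$ and must supply the mark. According to whether $Z$ is an arm or a gate, the probability is
$$\frac1b\cdot\frac{b-1}{d}\cdot\frac1{b-1}\qquad\text{or}\qquad\frac1b\cdot\frac{2g}d\cdot\frac1g\cdot\frac12 .$$
Both expressions equal $\frac1{bd}=\frac1\mu\cdot\frac1{b+g}$.

So whenever the left side of (2) is nonzero, the top-level probabilities are in the ratio $1/\mu$. Given the top-level choices, the children are independent. Each child other than $Z$ that contributes to the view has the same law in the two experiments. The child $Z$ holds a copy of $T_{j-1}-f_{j-1}$ in one experiment and of $F_{j-1}$ in the other. By induction it contributes a ratio of at most $1/(K\mu^{j-1})$. This proves (2).

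Since $b=g^2$, we have $\mu/(b+g)=1-2/(g+1)^2$. Using $1-y\ge \exp(-y/(1-y))$,
$$\frac{\mu^J}{K}=\left(1-\frac2{(g+1)^2}\right)^{g^2}\ge\exp\left(-\frac{2g^2}{g^2+2g-1}\right)\ge \exp(-2)>\frac18.\qquad\square$$

Let $\omega$ record all random choices in the construction of $(T,f)$ except the fair coins. The coins affect only the marks, so $\omega$ determines $T$.

**Lemma 4.4.** *With $\alpha_e=\Pr[f=e\mid\omega]$, we have $\Pr[\alpha_f>2^{-g}]\le 8/g$.*

*Proof.* Given $\omega$, the edge $f$ is found by descending from $B_J$ to a bundle. At a direct block the next child is forced, and at a series block it is chosen by a fair coin. Different descents end in different bundles. Hence $\alpha_f=2^{-R}$, where $R$ is the number of series blocks on the descent.

At each level, the child that supplies the mark holds an independent copy of the construction. So, without conditioning on $\omega$, the variable $R$ is binomial with parameters $J$ and $2g/d$. Its mean is $2g^3/(g^2+2g-1)$, which lies between $3g/2$ and $2g$ because $g\ge 6$. Its variance is at most $2g$. Chebyshev's inequality gives $\Pr[R<g]\le 2g/(g/2)^2=8/g$. $\square$

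Now set
$$q=\left\lfloor \frac{g}{2\log(1/p)}\right\rfloor,\qquad Q_0=\frac{qK^2}{64}.$$

**Corollary 4.5.** *Let $g$ be sufficiently large in terms of $p$. An algorithm on $G_g$ whose only base is $s$, and which never makes more than $Q_0$ queries, succeeds on the random tree $T$ with probability less than $1/4$.*

*Proof.* Apply Lemma 3.1 with $M=K^2/8$, $D=2^g$ and $\eta=8/g$. Since $p^q\ge2^{-g/2}$, the success probability is at most
$$\frac18+\frac{8(K+1)}{K^2}+\frac8g+2^{-g/4}<\frac14.\qquad\square$$

### 4.3 From one base to many

Let $G_g^N$ consist of $N$ copies of $G_g$ whose sources are identified into one vertex $s$.

**Lemma 4.6.** *Let $g$ be as in Corollary 4.5 and let $N\ge8\sigma$. Suppose that, on every realized spanning tree of $G_g^N$, an algorithm opens at most $\sigma$ bases in expectation and succeeds with probability at least $1/2$. Then on some realized spanning tree it makes more than $NQ_0/8$ queries in expectation.*

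*Proof.* Suppose that an algorithm $\mathcal A$ violates this. We build an algorithm for $G_g$ with base $s$ and realized tree $T$. It chooses a uniform index $r\le N$, treats its input as copy $r$, draws independent copies of $T$ for the other copies, and simulates $\mathcal A$. It gives up if $\mathcal A$ opens a base at a vertex of copy $r$ other than $s$, or attempts more than $Q_0$ queries in copy $r$. Otherwise it returns the part of the output that lies in copy $r$.

Copy $r$ meets the other copies only at $s$. So until the simulation gives up, every vertex of copy $r$ that $\mathcal A$ has reached is joined to $s$ by confirmed edges of that copy. All forwarded queries are therefore permitted.

The $N$ trees are independent and identically distributed, so the full run of $\mathcal A$ is independent of $r$. By Markov's inequality, the simulation gives up with probability at most $\sigma/N+1/8\le1/4$. It thus succeeds with probability at least $1/4$, contrary to Corollary 4.5. $\square$

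For the grid we need an embedding that wastes only a constant factor in area. The proof is in Appendix B.

**Lemma 4.7.** *If $n\ge10^4K^2$, then the $\lfloor\sqrt n\rfloor\times\lfloor\sqrt n\rfloor$ grid has $G_g^N$ as a minor for some $N\ge n/(10^4K^2)$.*

*Proof of Theorem 4.1.* Let $g$ be the largest integer for which $K=K(g)$ satisfies $8\cdot10^4\,\sigma K^2\le n$. Since $\log K=\Theta(g^2\log g)$, we have
$$g=\Theta\left(\sqrt{L/\log L}\right).$$
If $C$ is large enough, then Corollary 4.5 applies to $g$.

Let $H_g$ be $G_g$ with each bundle edge subdivided once. It is simple and has at most $2K^2$ vertices. Define $P_{n,\sigma}$ by identifying the sources of $\lfloor n/(2K^2)\rfloor$ copies of $H_g$, and attaching leaves to the common source until there are $n$ vertices. By Lemma 4.2, this graph is planar and has treewidth at most 4.

Both $P_{n,\sigma}$ and the grid have a minor $G_g^N$ with $N\ge n/(10^4K^2)\ge8\sigma$. By Lemmas 2.1 and 4.6, the expected number of queries on some realized tree exceeds
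$$\frac{NqK^2}{512}=\Omega(ng).\qquad\square$$

**Remark.** If planarity is dropped, treewidth 3 is enough. Replace the ring edges by the edges $to_1,\dots,to_b$. The components in (1) are unchanged, so the same proof applies, and the bags $\{s,t,x,o_i\}$ now suffice.

## 5 Few Bases: Upper Bounds

We now show that $L$ also controls the cost from above.

**Theorem 5.1.** *Let the moldgraph be simple and planar with $n$ vertices, and let $1\le\sigma\le n$. There is an algorithm that opens at most $\sigma$ bases, finds a realized spanning tree with probability 1, and makes $O(n\log(2n/\sigma))$ queries in expectation.*

Together with Theorem 4.1, this determines when the linear bound is attainable.

**Corollary 5.2.** *Let $1\le\sigma(n)\le n$. Algorithms with $\sigma(n)$ bases can achieve $O(n)$ expected queries and success probability at least $1/2$ on all simple planar moldgraphs if and only if $\sigma(n)=\Omega(n)$.*

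### 5.1 Planar graphs

We use a version of plain repetition that respects the restriction on access.

> **Algorithm 1: EXPLORE($P$).** While the subgraph $P$ has an unreached vertex, consider the edges of $P$ with exactly one reached endpoint, and query one that has been queried least often during this call.

**Lemma 5.3.** *Let $P$ have $r$ edges. Suppose that every vertex of $P$ is joined to a reached vertex by a realized path in $P$. Then EXPLORE($P$) reaches all vertices of $P$ with $O(r\log(r+1))$ queries in expectation.*

*Proof.* Count delays from the start of the call, and let $X$ be the largest delay in $P$. While some vertex is unreached, some realized edge of $P$ has exactly one reached endpoint. That edge has been queried at most $X$ times, and hence so has the edge selected next. Thus no edge is queried more than $X+1$ times. Finally, $\Pr[X\ge k]\le rp^k$ gives $\mathbb E[X]=O(\log(r+1))$. $\square$

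*Proof of Theorem 5.1.* We use Frederickson's division theorem [Fre87]. There is a constant $c_1\ge2$ such that, for every $r\ge2$, the edges of a simple planar $n$-vertex graph can be partitioned into pieces of at most $r$ vertices each, with at most $c_1n/\sqrt r$ vertices lying in more than one piece.

Take $r=\lceil(c_1n/\sigma)^2\rceil$ and open a base at each shared vertex. If there is none, the graph is a single piece, and we open one base anywhere. This uses at most $\sigma$ bases.

From any vertex of a piece, a realized path toward a base stays in that piece until it first meets a base. So Lemma 5.3 applies to every piece, and exploring all pieces costs $O(n\log r)=O(n\log(2n/\sigma))$ queries in expectation. Now every vertex is reached, so every query is permitted. We finish with the algorithm of [FGP+23], which finds a realized spanning tree of a planar moldgraph with probability 1 and $O(m)=O(n)$ expected queries. $\square$

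### 5.2 Special case: the graphs of the lower bound

On $P_{n,\sigma}$, the bound of Theorem 4.1 is tight up to a factor of $O(\log L)$.

**Theorem 5.4.** *Let $n,\sigma,L$ be as in Theorem 4.1. There is an algorithm on $P_{n,\sigma}$ with a single base that, for every connected realized subgraph, finds a realized spanning tree with probability 1 and makes $O(n\sqrt{L\log L})$ queries in expectation.*

The algorithm gives an edge $O(\log g)$ extra queries for each gate that contains it. On average, an edge lies in only $O(g)$ gates. The proof is in Appendix C.

## A Proofs from Section 2

*Proof of Lemma 2.1.* Represent the vertices of $H$ by disjoint connected vertex sets of $G$, and its edges by distinct edges of $G$ between the corresponding sets. Since $G$ is connected, we can enlarge the sets until they partition $V(G)$. Fix a spanning tree in each set, and let $F$ be the union of these trees. If $T$ is a spanning tree of $H$, then $T\cup F$ is a spanning tree of $G$.

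Simulate the given algorithm on $T\cup F$. Queries to edges of $H$ go to the oracle. Queries to $F$ are answered "Yes" with probability $1-p$, and all other queries are answered "No". When the algorithm opens a base, open one at the vertex of $H$ whose set contains it.

A confirmed path in $G$ maps to a confirmed walk in $H$, so all forwarded queries are permitted. Return the output edges that belong to $H$. This is correct whenever the simulated output is correct, and it uses no more queries or bases. $\square$

## B Proofs from Section 4

*Proof of Lemma 4.7.* Form $\Gamma$ from $G_g$ by replacing each bundle with a path of two edges, whose middle vertex we call a *bundle vertex*. Then $\Gamma$ is simple and planar, with at most $4K$ edges.

Pach and Wenger [PW01] show that any planar graph can be made into a planar Hamiltonian graph by subdividing each edge at most twice and adding edges. Let $\Gamma'$ be the resulting subdivision of $\Gamma$, without the added edges. It has at most $12K$ edges. List its vertices from left to right in the order of the Hamiltonian cycle, starting with $s$. Call an edge *upper* if it lies on or inside the cycle, and *lower* otherwise. Two edges of the same kind never have interleaving endpoints.

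**One copy.** Take a grid with $h=2|E(\Gamma')|\le24K$ columns. Its rows form a middle band of height $K$, with $h$ further rows above it and $h$ below.

In the listed order, give each vertex $v$ a group of $\deg(v)$ consecutive columns, one for each incident edge. Among the edges of each kind at $v$, first assign those that go left, nearest endpoint first, and then those that go right, farthest endpoint first. Each edge now has two columns, and the column intervals of two edges of the same kind are nested or disjoint.

Draw an upper edge with columns $i<j$ as a path that rises in column $i$ to height $j-i$ above the band, runs across to column $j$, and returns to the band. Draw lower edges symmetrically below the band. These paths are vertex-disjoint.

For a vertex that is not a bundle vertex, contract its group's part of the band to a single vertex. For a bundle vertex, this part consists of two adjacent columns joined by $K$ horizontal edges. Contract each of these columns separately, which leaves $K$ parallel edges. Now undo the subdivisions by contraction, and contract the two edges that join each set of parallel edges to its terminals. After unused vertices and edges are deleted, the result is $G_g$. The set contracted to $s$ meets the leftmost column.

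**Many copies.** This drawing has at most $49K$ rows and at most $24K$ columns. Tile a corner of the large grid with
$$N=\left\lfloor\frac{\sqrt n}{50K}\right\rfloor^2\ge\frac n{10^4K^2}$$
squares of side $50K$. Reserve the top row and the leftmost column of each square, and place one drawing in the rest of the square, next to the reserved column. The reserved vertices form a connected set that is adjacent to the source of every drawing. Contracting this set together with all the sources gives $G_g^N$. $\square$

## C Proofs from Section 5

*Proof of Theorem 5.4.* Open the base at the common source $s$. The edges to the attached leaves must be realized, and confirming them costs $O(n)$ queries in expectation. The realized subgraph is connected within each copy of $H_g$. It suffices to handle one copy with $O(K^2g\log g)$ expected queries, since there are at most $n/(2K^2)$ copies and $g\log g=O(\sqrt{L\log L})$.

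For an edge $e$ of $H_g$, let $\gamma(e)$ be the number of gates, over all levels, that contain it. Put $a=\lceil10\log_{1/p}g\rceil$ and $\varepsilon=p^a\le g^{-10}$. Give $e$ a quota of $a(\gamma(e)+1)$ queries. The algorithm has two phases.

1. While some unconfirmed edge has a reached endpoint and has not used up its quota, query it.
2. Run EXPLORE on the subgraph formed by the edges that still have an unreached endpoint.

Lemma 5.3 applies in the second phase: from an unreached vertex, follow a realized path toward $s$ up to its first reached vertex. At the end, the confirmed edges join every vertex to $s$, so they contain a spanning tree.

**First phase.** For a uniformly random bundle, the expected number of gates containing it is $Jg/(b+g)\le g$. So the $2K^2$ edges of the subdivided bundles have total quota at most $2K^2a(g+1)$. The other edges have total quota at most $2Ka(J+1)\le2K^2a$. This phase therefore costs $O(K^2g\log g)$.

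**Second phase.** Define the *weight* of a path in a subdivided block $B_j$ as $\sum_e\varepsilon^{\gamma(e)}$, summed over its edges, where $\gamma$ counts only gates strictly inside that block.

Let $W_j$ be the largest weight of a simple path between the two terminals of $B_j$. Then $W_0=2$. For $j\ge1$, such a path crosses exactly one arm and at most one gate, enters no other child, and uses at most $b+1$ ring edges and spokes. Hence
$$W_j\le(1+\varepsilon)W_{j-1}+b+1.$$
It follows that $W_j\le(1+\varepsilon)^J\bigl(2+J(b+1)\bigr)=O(g^4)$ for all $j\le J$.

Let $Y_j$ be the largest weight of a simple path in $B_j$ that starts at either terminal and ends anywhere. Then $Y_0\le3$. For $j\ge 1$, cut such a path at the vertices $s,t,x,o_1,\dots,o_b$. The pieces are:

- at most $b+1$ ring edges and spokes;
- at most two complete crossings of arms, since each has $s$ as an endpoint;
- at most one complete crossing of a gate;
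- possibly a final piece that lies in one child and starts at a terminal of that child.

Thus $Y_j\le Y_{j-1}+3W_{j-1}+b+1$, which gives $Y_J=O(g^6)$.

Fix a vertex $v$ and a realized simple path from $s$ to $v$. If $v$ is unreached after the first phase, then some edge $e$ of this path has delay at least $a(\gamma(e)+1)$. By the union bound, this has probability at most
$$\sum_e\varepsilon^{\gamma(e)+1}\le\varepsilon Y_J=O(g^{-4}).$$
So the expected number of edges passed to EXPLORE is $O(K^2g^{-4})$. Its queries are independent of the first phase, and by Lemma 5.3 it spends $O(\log K)=O(g^2\log g)$ expected queries per edge. The second phase therefore costs $O(K^2)$ queries in expectation. $\square$
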